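# Junta Testing under Online Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection, experimental screening, and model auditing all require deciding whether an unknown function of $n$ variables depends on only $k$ of them. With reliable membership queries this takes $\Theta(k\log k)$ queries, whereas random examples require about $2^{k/2}$. However, a data source can react to being queried. In the online erasure model of Kalemaj, Raskhodnikova, and Varma, an adversary withdraws $t$ function values after every query. Linearity and low degree have been studied in this model, but, to our knowledge, no junta tester with fewer than $2^{k/2}$ queries was known, even for $t=1$.

We determine how the complexity of junta testing depends on $t$. The bound $O(k\log k+k/\varepsilon)$ survives as long as $\log t=O(n\log k/k)$. Polynomially many queries in $k$ suffice if and only if $\log t=O(n\log^2k/k)$. For $t=2^{nH(p)}$, where $H$ is the binary entropy and $p<1/2$ is fixed, and for $n\ge k^2$, the complexity is
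$$\big(p^2+(1-p)^2\big)^{-k/2}$$
up to a factor polynomial in $k$ and $\log n$. The upper bounds also hold against corruptions, and the lower bound holds for all adaptive testers.

## I. Introduction

Learning systems often need to know whether a few features explain an outcome:

- *Feature selection:* Before a predictor is fitted, do some $k$ of the $n$ attributes determine the label? [1]
- *Experimental screening:* Is the result of a costly experiment governed by a few of the factors we can set? [2]
- *Model auditing:* Does a deployed decision rule use as few attributes as its owner claims?

Each question is an instance of *junta testing* [3]. Given queries to $f:\{0,1\}^n\to\{-1,1\}$, one must distinguish
$$f\text{ depends on at most }k\text{ variables}\quad\text{from}\quad f\text{ is }\varepsilon\text{-far from every such function.}\tag{1}$$
Blais [4] solved (1) with $O(k\log k+k/\varepsilon)$ queries. Sağlam [5] proved that $\Omega(k\log k)$ are necessary when $n$ is large enough.

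These results assume that every query is answered. But records get withdrawn, and an audited party can hide the cases it expects to be examined next. Kalemaj, Raskhodnikova, and Varma [6] model this by an adversary who erases $t$ values of $f$ after each query. The known query-efficient junta testers depend on strongly correlated queries, which such an adversary can try to anticipate. The complexity of (1) in this model has, as far as we know, remained open.

The closest earlier work lies in three directions. Online erasures have been studied for linearity, low-degree polynomials, and properties of sequences [6]–[8]. Erasures fixed in advance have been studied for juntas, with exponential lower bounds for nonadaptive testers [9]. Finally, juntas can be tested from uniform examples [10], with sample complexity $\Theta\big(\varepsilon^{-1}\big(\sqrt{2^k\log\binom nk}+\log\binom nk\big)\big)$ [11]. Uniform examples cannot be anticipated, so this last result applies under online erasures. It is the best previous upper bound that we know of.

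**Contributions.** We prove the following.

- (*No overhead under exponentially many erasures*) A polynomial-time tester matches the query complexity of [4] for $t$ up to $2^{\Theta(n\log k/k)}$.
- (*The polynomial threshold*) Testing with $k^{O(1)}$ queries is possible exactly when $\log t=O(n\log^2k/k)$.
- (*The exact exponent*) When $\log t$ is a constant fraction of $n$, we give upper and lower bounds with the same exponent. They interpolate between membership queries and random examples.
- (*Feature selection*) The same exponent governs the problem of finding the relevant variables.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\bar J=[n]\setminus J$. The restriction of $x$ to $J$ is $x_J$, coordinatewise XOR is $\oplus$, and $|x|$ is the Hamming weight. The symbols $c,C$ denote positive absolute constants.

## II. Junta Testing under Online Erasures

**Definition 1 (Juntas and distance).** A function $f:\{0,1\}^n\to\{-1,1\}$ is a *junta on $J$* if $f(x)$ depends only on $x_J$. It is a *$k$-junta* if this holds for some $J$ with $|J|\le k$. It is *$\varepsilon$-far* from a class if it differs from each member on at least an $\varepsilon$ fraction of the inputs.

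**Problem 1 (Junta testing under online erasures).** The parameters are integers $k\ge1$, $n\ge16k$, and $1\le t\le2^n$, and a number $0<\varepsilon\le1/4$. A function $f$ is fixed, and initially no point is erased. In each round:

- the tester queries a point $x$, and receives $f(x)$, or $\bot$ if $x$ has been erased;
- the adversary then permanently erases at most $t$ points.

The adversary knows $f$, the tester's code, and all past queries. Against every adversary, the tester must accept with probability at least $2/3$ if $f$ is a $k$-junta. It must reject with probability at least $2/3$ if $f$ is $\varepsilon$-far from $k$-juntas. Let $Q=Q(n,k,t,\varepsilon)$ be the least worst-case number of queries of such a tester.

Our upper bounds also hold against a *strong adversary*. This adversary sees all coins tossed so far, may change values instead of erasing them [6], and may save unused budget for later rounds [8]. Our lower bound uses only the adversary of Problem 1.

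## III. Algorithms for Problem 1

We give two testers. Algorithm 1 is efficient, and its query bound has no factor that grows with $n$. Algorithm 2 attains the optimal exponent.

### A. Intuition behind the algorithms

As in [6]–[8], we spread each query over so many points that the adversary is unlikely to have touched the one we choose. Flipping $d$ random coordinates spreads a query over $\binom nd$ points. The difficulty is that some of the flipped coordinates may be relevant.

*a) Algorithm 1 recovers a value without querying it.* It follows the tester of [4], which finds two inputs with different values and then searches between them for a block of coordinates containing a relevant variable. We never query the search points. Instead, we estimate averages of $f$ on spheres around them and extrapolate to radius zero.

This recovery only has to work when $f$ is a junta. If $f$ is far from juntas, the tester keeps finding disagreements whichever blocks the searches return. Local correction of juntas appears, in a different model, in [12], and related extrapolation estimators appear in [13]. To tolerate occasional wrong values, the search backtracks as in [14].

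*b) Algorithm 2 creates collisions.* Two inputs that agree on $J$ and have different values refute $J$ as the set of relevant variables. Testers based on uniform examples wait for such pairs [11]. We obtain them sooner by drawing many noisy copies of one center, using as little noise as the adversary's budget permits.

### B. Description of the algorithms

Every random choice is made only when it is needed.

Algorithm 1 has an integer parameter $1\le L\le k$. Let $s=\lfloor n/(16k)\rfloor$, and let $r$ be the least power of two with $r\ge1000k^2$. Define coefficients $a_j$ by
$$A(z)=\sum_{j=L}^{2L-1}\binom{2L-1}{j}z^j(1-z)^{2L-1-j}=\sum_{j=L}^{2L-1}a_jz^j,\tag{2}$$
and put $\|a\|=\sum_j|a_j|$. An answer $\bot$ is treated as $+1$.

> **Algorithm 1: Adaptive tester.**
>
> 1. Assign each coordinate independently and uniformly to one of the parts $P_1,\dots,P_r$. If some $k$ parts together contain more than $n/2$ coordinates, accept.
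> 2. Set $F=\emptyset$. Repeat $\lceil40(k+1)/\varepsilon\rceil$ times:
>    - Query a uniform point $x$. Then query a uniform point $y$ subject to $y_F=x_F$.
>    - If the answers differ and this is the $(k+1)$-st such round, reject.
>    - Otherwise, if the answers differ, add the part $\mathrm{Search}(x,y)$ to $F$.
> 3. Accept.
>
> **Probe$(x)$.** Repeat $64^L$ times: draw $j$ with probability $|a_j|/\|a\|$, draw a uniform vector $\xi$ of weight $js$, query $x\oplus\xi$, and record $\|a\|\operatorname{sign}(a_j)f(x\oplus\xi)$. Return the sign of the average, breaking ties arbitrarily.
>
> **Search$(x,y)$.** Let $z^i$ agree with $y$ on $P_1\cup\dots\cup P_i$ and with $x$ elsewhere. Start with a stack containing the interval $[0,r]$. Repeat $16\log_2r$ times:
>
> - Let $[i,j]$ be the top interval and $m=\lfloor(i+j)/2\rfloor$. Run Probe on $z^i$, $z^j$, and $z^m$.
> - If the first two results are not $f(x)$ and $f(y)$, respectively, pop the stack, unless it has only one entry.
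> - Otherwise, if $j=i+1$, push another copy of $[i,j]$.
> - Otherwise, push $[i,m]$ if the third result is $f(y)$, and $[m,j]$ if it is not.
>
> Return $P_j$, where $[i,j]$ is the final top interval.

Algorithm 2 has an integer parameter $0\le d\le n/2$. Put
$$\alpha=\frac12\Big(1-\frac{2d(n-d)}{n(n-k)}\Big)^k,\qquad b=\Big\lceil\frac{20}{\sqrt\alpha}\Big\rceil,\qquad G=\Big\lceil\frac{4k}{\varepsilon}\ln\Big(20\binom nk\Big)\Big\rceil.\tag{3}$$

> **Algorithm 2: Nonadaptive tester.**
>
> 1. Form $G$ independent *clusters*. For each, draw a uniform center $x$ and make $b$ queries $x\oplus\xi\oplus\zeta$. In each query, $\xi$ is a fresh uniform vector of weight $d$, and $\zeta$ has fresh independent Bernoulli$(1/(4k))$ coordinates.
> 2. Ignore the answers $\bot$. Call $J$ *refuted* if two queries agree on $J$ and have different answers.
> 3. Accept if some set of size $k$ is not refuted. Otherwise reject.

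## IV. Performance Guarantees

### A. Erasure radius and collision number

For $w\in[0,1]$, let
$$h(w)=-w\ln w-(1-w)\ln(1-w),\qquad g(w)=2w(1-w).$$

**Definition 2 (Erasure radius).** The *erasure radius* is the number $p\in[0,1/2]$ with $nh(p)=\ln t$.

Thus one round's budget erases a Hamming ball of radius about $pn$.

**Definition 3 (Collision number).** Let $\gamma=g(p)$. The *collision number* is
$$B=(1-\gamma)^{-k/2}=\big(p^2+(1-p)^2\big)^{-k/2}.$$

Among independent $k$-bit strings with Bernoulli$(p)$ coordinates, the first repetition occurs after about $B$ strings. The value of $B$ increases from $1$ at $p=0$ to $2^{k/2}$ at $p=1/2$.

### B. Query complexity of Problem 1

**Theorem 1.** Consider Problem 1, and let $\delta=k(k+\ln(n/\varepsilon))/n$.

1. *(Algorithm 1)* Suppose $n\ge Ck\ln(1/\varepsilon)$ and $t\le2^{n/50}$. With $L=\max\{1,\lceil512pk\rceil\}$, Algorithm 1 solves Problem 1 using
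$$O\big(k/\varepsilon+2^{Cpk}\,k\log(2k)\big)\tag{4}$$
queries. Its running time is polynomial in $n$ and the number of queries.

2. *(Algorithm 2)* Suppose $\log_2t\le n-C(k+\ln(n/\varepsilon))$. With a suitable $d$, Algorithm 2 solves Problem 1 with one-sided error using at most
$$\frac{Ck^2\ln n}{\varepsilon}\,B\,e^{C\delta}\tag{5}$$
queries.

3. *(Lower bound)* Even for adaptive testers with two-sided error,
$$Q\ge c\,k^{-3}\,B\,e^{-\gamma k^2/n}.\tag{6}$$

Parts 1 and 2 also hold, with two-sided error, against the strong adversary.

For fixed $\varepsilon$ and $n\ge k^2$, the factors $e^{C\delta}$ and $e^{-\gamma k^2/n}$ are constants. In the range of part 2, the theorem then determines $Q$ within a factor $O(k^5\log n)$.

**Corollary 1 (Three regimes).** Fix $\varepsilon$, let $k\to\infty$, and suppose $n\ge Ck\ln(1/\varepsilon)$.

- (a) If $\log t=O(n\log k/k)$, then $Q=O(k\log k)$.
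- (b) We have $Q=k^{O(1)}$ if and only if $\log t=O(n\log^2k/k)$.
- (c) If $p\to p_0\in(0,1/2)$, $k=o(n)$, and $\log\log n=o(k)$, then
$$\frac{\log_2Q}{k}\longrightarrow\frac12\log_2\frac1{p_0^2+(1-p_0)^2}.$$

**Optimality for moderate budgets.** For large $n$, the bound in (a) is optimal even without erasures [5]. This contrasts with linearity testing, whose complexity grows as $\log t$ [6], [8].

**Adaptivity and corruptions.** In (c), the upper bound is nonadaptive and withstands corruptions. The lower bound allows adaptivity and uses only erasures. Hence neither distinction affects the exponent.

**Finding the features.** In *feature selection*, $f$ is promised to be a $k$-junta. With probability at least $3/4$, the algorithm must output a set $J$ of size $k$ such that $f$ is within distance $\varepsilon$ of a junta on $J$.

**Corollary 2 (Feature selection).** Suppose $\varepsilon\le1/16$ and $t$ satisfies the hypothesis of Theorem 1, part 2. The query complexity of feature selection is at most (5), and at least the right side of (6) minus an absolute constant.

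The proofs are in the appendices.

## V. Numerical Illustration

The table evaluates the formula in Corollary 1(c).

| $p_0$ | 0.01 | 0.05 | 0.11 | 0.25 | 0.40 | $\to0.5$ |
|---|---|---|---|---|---|---|
| $(\log_2t)/n$ | 0.081 | 0.286 | 0.500 | 0.811 | 0.971 | $\to1$ |
| $(\log_2Q)/k$ | 0.014 | 0.072 | 0.157 | 0.339 | 0.472 | $\to0.5$ |

For example, against $2^{n/2}$ erasures per query, about $2^{0.157k}$ queries are necessary and sufficient. Membership queries keep an exponential advantage over uniform examples whenever $(\log_2t)/n$ stays bounded away from $1$.

## VI. Concluding Remarks & Future Work

We located the erasure budget at which junta testing stops being polynomial in $k$, and found the exact exponent when $\log t$ is proportional to $n$.

Three questions remain. First, a polynomial factor separates (5) from (6). Second, we do not determine the exact exponent when $n=O(k)$ or when $n$ is doubly exponential in $k$. Third, Algorithm 2 examines all $\binom nk$ candidate sets, and we do not know whether its query bound can be achieved in time polynomial in $n$ and $B$.

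## Appendix A. Notation and Standard Facts

Let $x$ be uniform, and obtain $x'$ by resampling its coordinates in $S$. The *influence* of $S$ is
$$\operatorname{Inf}(S)=\Pr[f(x)\ne f(x')]=\frac12\sum_{U:\,U\cap S\ne\emptyset}\hat f(U)^2,$$
where $\hat f(U)$ is the Fourier coefficient of the parity $\chi_U$. Influence is monotone and subadditive. If $\Delta_J$ is the distance from $f$ to the nearest junta on $J$, then
$$\Delta_J\le\operatorname{Inf}(\bar J)\le2\Delta_J.\tag{7}$$
For the first inequality, fix the best values of the resampled coordinates. The second is the triangle inequality.

We use the standard estimates
$$\sum_{i\le wn}\binom ni\le e^{nh(w)}\ \ (w\le\tfrac12),\qquad\binom nd\ge\frac{e^{nh(d/n)}}{n+1},\qquad\Big(\frac nd\Big)^d\le\binom nd\le\Big(\frac{en}d\Big)^d.\tag{8}$$

Finally, the ratio
$$R(w)=\frac{g'(w)}{h'(w)}=\frac{1-2w}{\operatorname{artanh}(1-2w)}$$
increases from $0$ to $1$ on $(0,1/2)$. We set $R(1/2)=1$. In particular,
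$$g(v)-g(w)\le h(v)-h(w)\qquad(0\le w\le v\le1/2).\tag{9}$$

## Appendix B. Preliminary Lemmas

The first lemma is the usual argument for online testers [6]–[8].

**Lemma 1 (Unpredictable queries).** Suppose an algorithm makes at most $q$ queries. Suppose also that, when all answers are correct, each query takes any given value with probability at most $1/N$, conditionally on the coins tossed up to the preceding query. If $N\ge10tq^2$, then against the strong adversary all answers are correct with probability at least $0.95$.

*Proof.* At most $t(i-1)$ points have been manipulated before query $i$. So query $i$ is the first to hit one with probability at most $t(i-1)/N$. The sum over $i$ is at most $tq^2/(2N)$. ∎

The next lemma and its proof are due to Blais, Weinstein, and Yoshida [15]. We include the proof to fix the constants. It uses the following theorem on intersecting families (see [16]).

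*If every two members of $\mathcal F\subseteq2^{[n]}$ share at least $m$ elements, and $\sigma<1/(m+1)$, then a set containing each coordinate independently with probability $\sigma$ lies in $\mathcal F$ with probability at most $\sigma^m$.*

**Lemma 2 (Random partitions).** Let $f$ be $\varepsilon$-far from $k$-juntas. With probability at least $0.998$, every union $F$ of at most $k$ of the parts in Algorithm 1 satisfies $\operatorname{Inf}(\bar F)\ge\varepsilon/4$.

*Proof.* By monotonicity, it suffices to consider unions of exactly $k$ parts.

Suppose first that some $J$ with $|J|\le2k$ has $\operatorname{Inf}(\bar J)<\varepsilon/2$. With probability at least $1-2k^2/r$, its elements lie in distinct parts. Then $|F\cap J|\le k$, so (7) and subadditivity give $\varepsilon\le\operatorname{Inf}(\bar F)+\operatorname{Inf}(\bar J)$. The claim follows.

Otherwise, subadditivity shows that any two members of $\mathcal F=\{J:\operatorname{Inf}(\bar J)<\varepsilon/4\}$ share at least $2k+1$ elements. Apply the quoted theorem with $\sigma=k/r$. Some union of $k$ parts lies in $\mathcal F$ with probability at most
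$$\binom rk(k/r)^{2k+1}\le(ek/r)^k(k/r)\le0.001.\qquad∎$$

**Lemma 3 (Recovery from spheres).** If $f$ is a $k$-junta and all answers are correct, then for every $x$, Probe$(x)$ returns $f(x)$ with probability at least $48/49$.

*Proof.* Define a linear functional $\Phi$ on polynomials of degree at most $2L-1$ by
$$\Phi(z^j)=\mathbb E_{|\xi|=js}\,f(x\oplus\xi).$$
Then $\Phi(1)=f(x)$, and each value recorded by Probe has mean $\Phi(A)$.

Let $j+m\le2L-1$. Choose uniformly random disjoint sets $Z_0,Z_1,\dots,Z_m$, where $|Z_0|=js$ and the others have size $s$. Identifying sets with their indicator vectors, we have
$$\Phi\big(z^j(1-z)^m\big)=\mathbb E\sum_{U\subseteq[m]}(-1)^{|U|}f\Big(x\oplus Z_0\oplus\bigoplus_{i\in U}Z_i\Big).$$
The sum vanishes if one of $Z_1,\dots,Z_m$ contains no relevant coordinate. This always happens when $m>k$. For $m\le k$, a union bound over ordered tuples of relevant coordinates shows that all $m$ sets contain one with probability at most
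$$s^m\prod_{i=0}^{m-1}\frac{k-i}{n-i}\le(ks/n)^m\le16^{-m}.$$
The sum has absolute value at most $2^m$. Therefore $|\Phi(z^j(1-z)^m)|\le8^{-m}$.

By the binomial theorem,
$$1-A(z)=\sum_{j<L}\binom{2L-1}{j}z^j(1-z)^{2L-1-j}.$$
Every exponent of $1-z$ here is at least $L$, and the binomial coefficients sum to $4^{L-1}$. Hence
$$|f(x)-\Phi(A)|\le4^{L-1}8^{-L}\le1/8.$$

From (2), $\|a\|\le4^{L-1}2^{L-1}=8^{L-1}$. The average of the $64^L$ recorded values thus has variance at most $1/64$. By Chebyshev's inequality, its sign is wrong with probability at most $(1/64)/(7/8)^2=1/49$. ∎

**Lemma 4 (Search).** Suppose $f$ is a $k$-junta, $f(x)\ne f(y)$, and all answers are correct. With probability at least $1-1/r$, Search$(x,y)$ returns a part containing a relevant coordinate on which $x$ and $y$ differ.

*Proof.* Call $[i,j]$ *good* if $f(z^i)=f(x)$ and $f(z^j)=f(y)$, and *bad* otherwise. The interval $[0,r]$ is good. Let $\Psi$ be the number of good entries on the stack minus the number of bad entries.

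If the three probes of an iteration are correct, the iteration pushes a good interval or pops a bad one. In both cases $\Psi$ increases by one. Any other iteration decreases $\Psi$ by at most one.

Let $M=16\log_2r$. By Lemma 3, each iteration has a wrong probe with conditional probability at most $3/49<1/16$. By Hoeffding's inequality, more than $M/4$ iterations have one with probability at most $e^{-2M(3/16)^2}\le1/r$.

Outside this event, the final value of $\Psi$ exceeds $M/2>\log_2r$. The stack holds at most $\log_2r$ intervals of length greater than one. Its unit intervals are all equal and lie at the top. So the top is a good unit interval $[j-1,j]$. Then $f(z^{j-1})\ne f(z^j)$, which proves the claim for $P_j$. ∎

**Lemma 5 (One cluster).** Let $|J|=k$, and suppose all answers are correct. One cluster of Algorithm 2 refutes $J$ with probability at least $\operatorname{Inf}(\bar J)/(4k)$.

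*Proof.* Let $\xi,\xi'$ be independent uniform vectors of weight $d$. Put $D=|\xi\oplus\xi'|$, so $\mathbb ED=2d(n-d)/n$. By symmetry, $\Pr[\xi_J=\xi'_J]$ is unchanged if $J$ is a uniform $k$-set. Jensen's inequality then gives
$$\Pr[\xi_J=\xi'_J]\ge\mathbb E\Big(1-\frac D{n-k}\Big)_+^k\ge2\alpha.$$
Two independent vectors $\zeta,\zeta'$ both vanish on $J$ with probability at least $1/2$. Thus, given the center, the restrictions of the $b$ queries to $J$ are independent samples from a distribution $\pi$ with $\alpha':=\sum_v\pi(v)^2\ge\alpha$.

Let $N$ count the pairs of queries that agree on $J$. Then
$$\mathbb EN=\binom b2\alpha'\ge0.47b^2\alpha',\qquad\operatorname{Var}N\le\mathbb EN+b^3\sum_v\pi(v)^3\le\mathbb EN+(b\sqrt{\alpha'})^3.$$
Since $b\sqrt{\alpha'}\ge20$, Chebyshev's inequality gives $\Pr[N>0]\ge1/2$.

Now condition on all the vectors $\xi$ and on the restrictions of all the vectors $\zeta$ to $J$, but not on the center. This determines which pairs agree on $J$. Suppose some pair does, and write the first one as $y,\,y\oplus\eta$. The point $y$ is uniform and independent of $\eta$.

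Outside $J$, the two vectors $\zeta$ of this pair are still independent noise. So for every $U\not\subseteq J$,
$$|\mathbb E\chi_U(\eta)|\le\big(1-\tfrac1{2k}\big)^2\le1-\tfrac1{2k}.$$
It follows that
$$\Pr[f(y)\ne f(y\oplus\eta)]=\frac12\sum_U\hat f(U)^2\big(1-\mathbb E\chi_U(\eta)\big)\ge\frac{\operatorname{Inf}(\bar J)}{2k}.\qquad∎$$

The last lemma says that two independent unpredictable points collide essentially no more often than two noisy copies of one center. It is related to the bounds on distance distributions in [17]. We give a direct proof of the form we need.

**Lemma 6 (Collisions of unpredictable points).** Let $v\in[0,1/2]$. Let $\mu,\nu$ be nonnegative measures on $\{0,1\}^n$, each with total mass at most one and all point masses at most $e^{-nh(v)}$. Then
$$\sum_{x,y}\mu(x)\nu(y)\Big(1-\frac{|x\oplus y|}n\Big)^k\le(1-g(v))^k\,e^{2g(v)k^2/n}.\tag{10}$$

*Proof.* The case $v=0$ is trivial. Since $2^ne^{-nh(v)}\ge1$, we can increase $\mu$ and $\nu$ to probability measures that obey the same bound on point masses. Let $D$ be the Hamming distance between independent samples from them. We first show that
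$$\mathbb E(1-\beta)^D\le e^{-\beta ng(v)}\qquad(0<\beta<1).\tag{11}$$

*One coordinate.* Put
$$\lambda=\beta R(v)\in(0,1),\qquad\tau=1-\lambda/2,\qquad W=\begin{pmatrix}1&1-\beta\\1-\beta&1\end{pmatrix}.$$
The function $\lambda h(w)-\beta g(w)$ is symmetric about $1/2$. On $(0,1/2)$ its derivative is $\beta h'(w)(R(v)-R(w))$. Its maximum is therefore $\omega:=\lambda h(v)-\beta g(v)$.

Given a probability vector $(\pi_0,\pi_1)$, write $u=(\pi_0^\tau,\pi_1^\tau)=\sigma\cdot(w,1-w)$. By Jensen's inequality,
$$1=\sigma^{1/\tau}\big(w^{1/\tau}+(1-w)^{1/\tau}\big)\ge\sigma^{1/\tau}e^{-(1/\tau-1)h(w)}.$$
So $\sigma^2\le e^{\lambda h(w)}$, and
$$u^\top Wu=\sigma^2(1-\beta g(w))\le e^{\lambda h(w)-\beta g(w)}\le e^\omega.$$
As $W$ is positive semidefinite, the Cauchy–Schwarz inequality gives $u^\top Wu'\le e^\omega$ for any two vectors of this form.

*All coordinates.* Factor $\mu(x)=\prod_i\mu(x_i\mid x_{<i})$, and factor $\nu$ likewise. Sum out the coordinates from last to first, using the preceding bound each time. This yields
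$$\sum_{x,y}\mu(x)^\tau\nu(y)^\tau(1-\beta)^{|x\oplus y|}\le e^{n\omega}.$$
The bound on point masses gives $\mu(x)^\tau\nu(y)^\tau\ge e^{\lambda nh(v)}\mu(x)\nu(y)$. Inequality (11) follows.

*Conclusion.* Write $\gamma_v=g(v)$ and $\theta=k/(n(1-\gamma_v))\le2k/n$. Concavity of the logarithm gives
$$(1-D/n)^k\le(1-\gamma_v)^ke^{\theta(\gamma_vn-D)}.$$
Apply (11) with $\beta=1-e^{-\theta}$. The expectation of the last factor is at most
$$e^{\gamma_vn(\theta-1+e^{-\theta})}\le e^{\gamma_vn\theta^2/2}\le e^{2\gamma_vk^2/n}.\qquad∎$$

## Appendix C. Proof of Theorem 1

### A. Proof of part 1 (Algorithm 1)

The algorithm calls Search at most $k$ times. Its number of queries is therefore at most
$$q=2\lceil40(k+1)/\varepsilon\rceil+48k\,64^L\log_2r,$$
which is bounded by (4). The running time is immediate from the description. We first assume that all answers are correct.

*Completeness.* Let $f$ be a $k$-junta. By Lemma 4, all searches succeed with probability at least $1-k/r\ge0.999$. Since $x_F=y_F$, each successful search adds a new relevant coordinate to $F$. Once $F$ contains all of them, no further disagreement is possible. Hence there are at most $k$ disagreements, and the algorithm accepts.

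*Soundness.* Let $f$ be $\varepsilon$-far from $k$-juntas. If $k$ parts contain more than $n/2$ coordinates, then by convexity at least $\frac n4(\frac n{2k}-1)\ge n^2/(16k)$ pairs of coordinates share a part. The expected number of such pairs is at most $n^2/(2r)$. So step 1 accepts with probability at most $8k/r\le0.008$.

Suppose the conclusion of Lemma 2 holds. Whatever Search returns, $F$ is a union of at most $k$ parts. Each round therefore produces a disagreement with conditional probability at least $\varepsilon/4$. Without the limit on the number of rounds, the expected time to rejection would be at most $4(k+1)/\varepsilon$. By Markov's inequality, the limit is reached first with probability at most $0.1$. The total error is at most $0.11$.

*The adversary.* The hypothesis $t\le2^{n/50}$ gives $p\le1/512$, so $L\le k$. Put $N=\binom n{Ls}$ and $u=Ls/n$. Since $n/(32k)\le s\le n/(16k)$, we have $16p\le u\le1/16$.

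Each query of Probe is a mixture of uniform distributions on spheres with radii between $Ls$ and $n/8$. Each query in step 2 is uniform on at least $2^{n/2}\ge(16e)^{n/16}\ge N$ points. Thus all conditional point probabilities are at most $1/N$.

It remains to check that $N\ge10tq^2$. By (8), $\ln N\ge nu\ln(1/u)$. The function $u\ln(1/u)$ increases on $(0,1/e)$, so for $p>0$,
$$\ln N\ge16np\ln\frac1{16p}\ge8np\ln\frac1p\ge2nh(p)=2\ln t.$$
For $p=0$ the bound $\ln N\ge2\ln t$ is trivial.

Also, for $1\le L\le k$, the quantity $L\ln(16k/L)$ is at least both $L$ and $\ln(16k)$. Hence
$$\ln N\ge sL\ln(16k/L)\ge\tfrac s2\big(L+\ln(16k)\big).$$
Now $\ln(10q^2)=O(L+\ln(2k)+\ln(1/\varepsilon))$. So $\ln N\ge2\ln(10q^2)$ when $n\ge Ck\ln(1/\varepsilon)$ and $C$ is large enough.

Averaging the two bounds gives $N\ge10tq^2$. By Lemma 1, the adversary adds at most $0.05$ to the error. ∎

### B. Proof of part 2 (Algorithm 2)

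Erasures cannot cause a set containing all relevant coordinates to be refuted. So every $k$-junta is accepted. If all answers are correct, Lemma 5 and a union bound show that
$$\Pr\big[\text{some }k\text{-set }J\text{ with }\operatorname{Inf}(\bar J)\ge\varepsilon\text{ is not refuted}\big]\le\binom nke^{-G\varepsilon/(4k)}\le0.05.\tag{12}$$
By (7), this proves soundness without an adversary.

We now choose $d$. Write $2\alpha=\varrho^k$, where $\varrho=1-g(d/n)\,n/(n-k)$. For every $d\le n/2$ we have $\varrho\ge1/3$. The number of queries is thus at most some $\bar q=O(2^kk^2\ln n/\varepsilon)$ that does not depend on $d$. Put
$$\ell=\ln\big(10(n+1)\bar q^2\big)=O(k+\ln(n/\varepsilon)).$$

By the hypothesis on $t$, there is $u\in[p,1/2]$ with $h(u)=h(p)+\ell/n$. Take $d=\min\{\lceil un\rceil,\lfloor n/2\rfloor\}$. Using (8), or the bound $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$, we get
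$$\binom nd\ge\frac{e^{nh(u)}}{n+1}=10t\bar q^2.$$
Every query has conditional point probabilities at most $1/\binom nd$. By Lemma 1, the adversary adds at most $0.05$ to the error.

Finally, (9) gives $g(d/n)\le\gamma+(\ell+2)/n$. Hence $\varrho\ge1-\gamma-\eta$, where $\eta=(\ell+2+k)/n$. Since $\varrho\ge1/3$, it follows that $1-\gamma\le\varrho e^{3\eta}$. Therefore
$$\alpha^{-1/2}\le\sqrt2\,B\,e^{3k\eta/2}.$$
As $k\eta=O(\delta)$ and $G=O(k^2\ln n/\varepsilon)$, the number of queries $Gb$ satisfies (5). ∎

### C. Proof of part 3 (lower bound)

Fix a tester. By repeating queries, we may assume that it makes exactly $q$ queries $X_1,\dots,X_q$. We may also assume $q\le2^{k/2}$, since $B\le2^{k/2}$. Let $H_i$ be the transcript of the first $i$ queries and answers.

Put $t_1=\lfloor t/2\rfloor$. Define $p_1\le p$ by $nh(p_1)=\ln(t_1+1)$, and let $\gamma_1=g(p_1)$. By (9), $0\le\gamma-\gamma_1\le(\ln2)/n$. Since $n\ge16k$,
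$$(1-\gamma_1)^k\le1.1\,B^{-2}.\tag{13}$$

**Step 1: Two input distributions.** In *world 0*, $f$ is a uniformly random function. There are at most $2^n2^{2^k}$ $k$-juntas, and each is at distance less than $1/4$ from $f$ with probability at most $e^{-2^n/8}$. So $f$ is $\varepsilon$-far from all of them with probability at least $0.999$.

In *world 1*, $J$ is a tuple of $k$ independent uniform coordinates, and $f(x)=\varphi(x_J)$ for a uniformly random $\varphi:\{0,1\}^k\to\{-1,1\}$.

**Step 2: The adversary.** After query $i$, the adversary erases:

- every point other than $X_i$ within distance $p_1n$ of $X_i$;
- the $t_1$ points $x$ with the largest world-0 probabilities $\Pr[X_{i+1}=x\mid H_i]$, with ties broken in a fixed order.

By (8), these are at most $2t_1\le t$ points. The strategy is well defined by induction, because the law of $(H_i,X_{i+1})$ depends only on erasures made before query $i$. It is a function of the transcript, and we use the same function in both worlds.

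Call query $i$ *useful* if $X_i$ has been neither erased nor queried before. In world 0, define
$$\mu_i(x)=\Pr[X_i=x\text{ and query }i\text{ is useful}\mid H_{i-1}].$$
The two erasure rules give the following two facts.

- (U1) Any two useful queries are at distance greater than $p_1n$.
- (U2) For $i\ge2$ and all $x$, we have $\mu_i(x)\le1/(t_1+1)=e^{-nh(p_1)}$.

**Step 3: The tester needs a collision.** Draw $J$ in world 0 as well, independently of the execution. A *collision* is a pair of useful queries that agree on $J$.

In both worlds, useful queries receive independent uniform answers until the first collision. So the executions can be coupled to coincide unless the world-0 execution has a collision. The acceptance probabilities in the two worlds differ by at least $1/3-0.001$. Hence
$$\Pr[\text{collision}]\ge0.33.\tag{14}$$
From now on, all probabilities refer to world 0.

Lemma 6 does not directly bound this probability, because a query may depend on the realized earlier queries. The next two steps replace the earlier queries by their conditional laws.

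**Step 4: Reduction to few coordinates.** Let $m=3k^3$. Generate $J$ by first drawing a tuple $I$ of $m$ independent uniform coordinates, and then keeping $k$ uniformly chosen distinct positions of $I$. This gives $J$ the required law.

For $z,z'\in\{0,1\}^m$, let $K(z,z')$ be the probability that they agree on the kept positions. Then
$$K(z,z')\le\Big(1-\frac{|z\oplus z'|}m\Big)^k,\qquad\mathbb E_I\,K(x_I,y_I)=\Big(1-\frac{|x\oplus y|}n\Big)^k.\tag{15}$$

Write $Z_i=(X_i)_I$ and $\kappa=(1-p_1+1/k)^k$. Let $\mathcal E_1$ be the event that $K(Z_i,Z_j)\le\kappa$ for all pairs of distinct useful queries. The tuple $I$ is independent of the transcript. So (U1), (15), and Hoeffding's inequality give
$$\Pr[\mathcal E_1\text{ fails}]\le\tfrac12q^2e^{-2m/k^2}\le0.003.$$
Since $p_1\le1/2$ and $(1-p_1)^2\le1-\gamma_1$, inequality (13) also gives
$$\kappa\le e^2(1-p_1)^k\le9/B.\tag{16}$$

**Step 5: Replacing queries by their laws.** Fix $I$ and $z\in\{0,1\}^m$. Define
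$$Y_j(z)=\min\{K(z,Z_j),\kappa\}\cdot\mathbf 1[j\text{ is useful}],\qquad M_j(z)=\sum_y\mu_j(y)K(z,y_I).$$
Then $0\le Y_j(z)\le\kappa$ and $\mathbb E[Y_j(z)\mid H_{j-1},I]\le M_j(z)$. Since $e^w\le1+2w$ on $[0,1]$, the process
$$\exp\Big(\kappa^{-1}\sum_{j=2}^i\big(Y_j(z)-2M_j(z)\big)\Big),\qquad i=1,\dots,q,$$
is a nonnegative supermartingale starting at one.

Apply Ville's maximal inequality and take a union bound over $z$. With probability at least $1-2^me^{-m-5}\ge0.993$,
$$\sum_{j=2}^iY_j(z)\le2\sum_{j=2}^iM_j(z)+(m+5)\kappa\qquad\text{for all }i\text{ and }z.\tag{17}$$
Call this event $\mathcal E_2$.

**Step 6: Counting collisions.** Given the transcript and $I$, the probability of a collision is at most $\sum K(Z_i,Z_j)$, where the sum is over useful pairs $j<i$.

On $\mathcal E_1\cap\mathcal E_2$, consider a useful query $i\ge2$. Its term with $j=1$ is at most $\kappa$. Its remaining terms are bounded by (17) with $z=Z_i$, which is allowed because (17) holds for every $z$. The resulting bound is nonnegative, so we may drop the indicator of $\mathcal E_1\cap\mathcal E_2$ when taking expectations:
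$$\Pr[\text{collision}]\le0.01+q(m+6)\kappa+2\sum_{2\le j<i\le q}\mathbb E\big[\mathbf 1[i\text{ is useful}]\,M_j(Z_i)\big].$$

In each expectation, first average over $I$ using (15). Then condition on $H_{i-1}$, which determines $\mu_j$. The expectation becomes
$$\mathbb E\sum_{x,y}\mu_i(x)\mu_j(y)\Big(1-\frac{|x\oplus y|}n\Big)^k.$$
By (U2), Lemma 6 applies with $v=p_1$ to every realization of $(\mu_i,\mu_j)$. With (13), it bounds this expression by $1.1B^{-2}e^{2\gamma k^2/n}$.

Combining these bounds with (14) and (16), we obtain
$$0.32\le\frac{9(3k^3+6)\,q}{B}+1.1\Big(\frac{q\,e^{\gamma k^2/n}}{B}\Big)^2.$$
One of the two terms is at least $0.16$. In either case, $q\ge ck^{-3}Be^{-\gamma k^2/n}$. ∎

## Appendix D. Proofs of the Corollaries

*Proof of Corollary 1.* On $(0,1/2]$ we have $h(p)=\Theta(p\ln(1/p))$. Therefore, as $k\to\infty$,
$$\log t=O(n\log k/k)\iff pk=O(1),\qquad\log t=O(n\log^2k/k)\iff pk=O(\log k).$$
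In both cases $t\le2^{n/50}$ for large $k$. So (4) gives (a) and the "if" direction of (b).

For the converse, use $B\ge e^{\gamma k/2}$, $k/n\le1/16$, and $\gamma\ge p$ in (6). This gives $Q\ge ck^{-3}e^{7pk/16}$, so $Q=k^{O(1)}$ forces $pk=O(\log k)$.

Under the assumptions of (c), part 2 of Theorem 1 applies for large $k$, and every factor other than $B$ in (5) and (6) is $2^{o(k)}$. ∎

*Proof of Corollary 2.* For the upper bound, run Algorithm 2 and output any $k$-set that is not refuted. Such a set exists because $f$ is a $k$-junta. By (12), Lemma 1, and (7), the output is valid with probability at least $0.9$.

For the lower bound, consider a selection algorithm with $q$ queries. We may assume $q\le2^k$. Run it on an arbitrary $f$, stopping after $q$ queries, and let $J$ be its output, or any $k$-set if it gives none. Then estimate $\operatorname{Inf}(\bar J)$ from a constant number of independent pairs, and accept if the estimate is below $3/16$.

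If $f$ is a $k$-junta, then (7) gives $\operatorname{Inf}(\bar J)\le2\varepsilon\le1/8$ with probability at least $3/4$. If $f$ is $1/4$-far from $k$-juntas, then $\operatorname{Inf}(\bar J)\ge1/4$ always. A large enough constant number of pairs separates these cases with error at most $0.01$.

Each additional query is uniform on at least $2^{n-k}$ points. So the probability that any of them is erased is $O(t2^{2k-n})$, which is at most $0.01$ by the hypothesis on $t$. We have obtained a tester for distance $1/4$ with $q+O(1)$ queries, and (6) applies to it. ∎
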